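# Following states past the splitting temperature: the two-time solution for slowly cooled spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed spherical spin glasses, a state at equilibrium slightly below the dynamical temperature becomes marginal on cooling, at a temperature $T_g$. Sun, Crisanti, Krzakala, Leuzzi and Zdeborová found that the static and aging solutions meant to describe it can both cease to exist at lower temperature. We solve the large-$N$ Langevin equations below $T_g$, rigorously and without an ansatz, when the temperature changes at a small rate $1/\tau$. We assume that the mixture $\xi$ is not pure, that its degrees are at least three, and that $(1-q)^2\xi''(q)$ has one critical point in $(0,1)$, as in the 3+4 model. Under cooling, for well separated times up to $\exp(\tau^\alpha)$, the correlation equals the self-overlap $q$ at the earlier time and the integrated response equals $\xi''(q)^{-1/2}$. On these time scales the system does not age and never leaves a state it has entered, although two copies separated at any moment take different branches. A slow excursion to lower temperature returns the system to the same state.

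## 1. Introduction

A mean-field glass prepared at equilibrium below the dynamical temperature $T_d$ is trapped in one metastable state. Following states means predicting what becomes of that state when the temperature changes slowly, at a rate independent of the system size. The usual tool is the local minimum of the Franz–Parisi potential [1, 2, 3].

In mixed spherical models, the replica symmetric (RS) description of a state prepared near $T_d$ becomes unstable at a splitting temperature $T_g$. Barrat, Franz and Parisi [2] and Capone et al. [4] continued it by a one-step aging solution. Sun et al. [5] showed that this solution and its static counterpart can both disappear on further cooling, and that more replica symmetry breaking does not help. They expected the system to forget its initial configuration there. They asked what happens beyond $T_g$, and whether a static computation gives the energy. The same difficulty arises in the study of quenches [6]. A recent analysis of aging in these models treats random initial conditions [7].

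On the rigorous side, the dynamical equations [8, 9] have been derived at constant temperature [10], including for Gibbs initial conditions [11], and solved at high temperature [12]. For low temperature and a disorder-independent start, Sellke [13] obtained the threshold energy of pure models, and Huang and Sellke [14] proved that the dynamics finds no stable wells. To our knowledge, no two-time solution has been proved in a marginal phase of a mixed model.

We obtain one for slow cooling, for a class of mixtures that contains the 3+4 model. The limit $N\to\infty$ is taken first. Below $T_g$ the state splits continuously. At each temperature the noise selects a branch, and the system then keeps that branch for a time that is stretched-exponential in the inverse cooling rate. The overlap with the initial configuration stays at its value at $T_g$, and the energy is explicit.

Section 2 defines the model and its states, and Section 3 gives the dynamical equations. Section 4 states and discusses the theorem. The proofs are in the appendices.

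## 2. The model and its states

Let $H_0$ be the centred Gaussian polynomial on $\mathbb R^N$ with
$$\mathbb E H_0(x)H_0(y)=N\xi(x\cdot y/N).$$
The spins satisfy $|x|^2=N$ and the energy is $-H_0$. We assume throughout:

**(M)** $\xi(q)=\sum_{p\ge3}a_pq^p$ is a polynomial with $a_p\ge0$ and at least two nonzero terms, and $(1-q)^2\xi''(q)$ has exactly one critical point in $(0,1)$.

The 3+4 model, $\xi=(q^3+q^4)/2$, satisfies (M). We write
$$\chi_*(q)=\xi''(q)^{-1/2},\qquad \theta(q,r)=\xi(r)-\xi(q)-(r-q)\xi'(q).$$

### 2.1 The RS branch

Let $T_d^2=\max_q(1-q)\xi'(q)/q$, and fix $T_e=1/\beta_e<T_d$. The equilibrium self-overlap $q_e$ is the largest root in $(0,1)$ of $\beta_e^2\xi'(q)=q/(1-q)$. At inverse temperature $\beta$, the RS equations for the self-overlap $q$ and the overlap $m$ with the initial configuration are
$$\chi=\beta(1-q),\qquad q-m^2=\chi^2\xi'(q),\qquad m=\chi\beta_e\xi'(m).\tag{1}$$

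**Lemma 1.** *The solution $m=q=q_e$ at $\beta_e$ has $\chi^2\xi''(q)<1$. It continues analytically to larger $\beta$, with $m$ and $q$ increasing, up to the first value $\beta_g\le\infty$ where $\chi^2\xi''(q)=1$, and including that value if it is finite. If $T_e$ is close to $T_d$, then $\beta_g<\infty$.*

We assume from now on that $T_g=1/\beta_g>0$. The values at $\beta_g$ are denoted $q_g,m_g,\chi_g$.

### 2.2 The marginal branch

For $\beta\le\beta_g$, let $m(\beta),q(\beta)$ be given by Lemma 1. For $\beta\ge\beta_g$, put $m(\beta)=m_g$ and let $q(\beta)$ be the root in $[q_g,1)$ of $\beta(1-q)=\chi_*(q)$. In this range define
$$A(q)=\beta_e\xi(m_g)+\chi_g\xi'(q_g)+\int_{q_g}^q\sqrt{\xi''},\qquad e^*(\beta)=A(q(\beta))+\beta\,\theta(q(\beta),1).\tag{2}$$

## 3. Equations for a slowly varying temperature

Let the bath temperature be $T_t=1/\beta_t$, and set $\Sigma(t,a)=\xi''(C(t,a))R(t,a)$ and $m_t=C(t,0)$. For $t\ge s\ge0$, the correlation and response satisfy $C(t,t)=R(t,t)=1$ and
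$$\partial_tR(t,s)=-\mu_tR(t,s)+\int_s^t\Sigma(t,a)R(a,s)\,da,\tag{3}$$
$$\partial_tC(t,s)=-\mu_tC(t,s)+\int_0^t\Sigma(t,a)C(a,s)\,da+\int_0^s\xi'(C(t,a))R(s,a)\,da+\beta_e\xi'(m_t)m_s.\tag{4}$$
Here $C$ is symmetric, $R(t,s)=0$ for $s>t$, and $\mu_t$ is fixed by requiring the right side of (4) to equal $-T_t$ at $s=t$. Minus the energy per spin, and the integrated response, are
$$e_t=\beta_e\xi(m_t)+\int_0^t\xi'(C(t,a))R(t,a)\,da,\qquad \chi(t,s)=\int_s^tR(t,a)\,da.$$

These are the equations of [2, 4] with a variable temperature. Appendix B derives them from Langevin dynamics started at a planted configuration, which is the standard description of an equilibrium start above the Kauzmann temperature. The solution is unique by Gronwall's lemma.

Fix $V>0$. A protocol is **$\tau$-slow** if:

- $\beta_0=\beta_e$, $|\dot\beta_t|\le1/\tau$ and $\int|\dot\beta_t|\,dt\le V$;
- $\beta_t$ is nondecreasing until a time $t_g$ at which it reaches $\beta_g$;
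- $\beta_t\ge\beta_g$ for $t\ge t_g$.

Stops and temperature cycles below $T_g$ are allowed. We write $q_t=q(\beta_t)$.

## 4. Results and discussion

### 4.1 Evolution of states

**Theorem.** *Assume (M), $T_e<T_d$ and $T_g>0$. There are $\alpha,\alpha',K>0$, depending only on $\xi,T_e,V$, such that the following holds for all large $\tau$ and every $\tau$-slow protocol. Let $t_g\le s<t\le\exp(\tau^\alpha)$ and $\mathcal E=K(\tau^{-\alpha}+(t-s)^{-\alpha})$.*

*(i) The correlation satisfies*
$$\min_{s\le a\le t}q_a-\mathcal E\ \le\ C(t,s)\ \le\ \min(q_s,q_t)+\mathcal E.$$

*(ii) If $\beta$ is nondecreasing, then*
$$|C(t,s)-q_s|\le\mathcal E,\qquad |\chi(t,s)-\xi''(q_s)^{-1/2}|\le\mathcal E.$$

*(iii) Let $\beta$ be nondecreasing, and take two copies that share their noise until time $s$ and have independent noises afterwards. Their magnetizations, averaged over $[t-\tau^{\alpha'},t]$, have overlap within $K\tau^{-\alpha}$ of $q_s$.*

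*(iv) For every $t\ge t_g$, with no upper limit,*
$$|C(t,0)-m_g|+|e_t-e^*(\beta_t)|\le K\tau^{-\alpha}.$$

By (i), the correlation stays on its plateau during a stop, so there is no aging up to time $\exp(\tau^\alpha)$. If the system is cooled and then brought back to the same temperature, (i) gives $C(t,s)\simeq q_s=q_t$, so it is in the same state. By (iii), the branch that it takes on cooling is nevertheless random.

### 4.2 Relation to the Franz–Parisi potential and to earlier solutions

For the 3+4 model at $T_e=0.805$, Sun et al. find $T_g\simeq0.7525$, and the minimum of the potential disappears at $T\simeq0.4794$. The theorem shows that slow dynamics has no singularity at the latter temperature. The overlap with the initial configuration remains $m_g\simeq0.617$ at every fixed positive temperature below $T_g$. Appendix A gives a modified potential whose extremum does describe the dynamics.

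By (ii), the fluctuation–dissipation ratio at correlation $C\in(q_g,q_t)$ is $T\xi'''(C)/(2\xi''(C)^{3/2})$. In the 3+4 model this decreases with $C$, so it is not an admissible Parisi function. This explains why further replica symmetry breaking does not produce it.

Several features of the answer have appeared elsewhere:

- The profile $\chi_*$ occurs in continuous replica symmetry breaking [15].
- The integral $\int\sqrt{\xi''}$ is the algorithmic threshold of [16, 17, 18].
- Ultrametricity in time was proposed in [19].
- Formal slow-cooling equations near a continuous transition were studied in [20].
- A hierarchical picture of temperature cycles was proposed in [21].

### 4.3 Plan of the proof

Appendices B–D show that the free energy stays within a negative *power* of $\tau$ of the modified potential. The main step is Lemma 9, which bounds the information carried by a marginal state by its energy deficit times a coefficient strictly smaller than $\beta$.

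Appendix E shows that such nearly optimal states are ultrametric, again with a power-law error $\varepsilon$. Repeated halving of a time interval of length $t$ then accumulates an error of only $\varepsilon\log t$. This is why the rate is needed: convergence of the energy alone would not exclude aging.

## 5. Conclusion

Under (M), slow cooling through the splitting temperature has an explicit two-time solution, and it continues through the point where the static and aging solutions are lost. Three questions are left open.

1. After reheating and cooling again, (i) gives only bounds. We expect the lower one to be sharp, so that a new branch is chosen.
2. Sudden quenches and cooling from above $T_d$ are not covered.
3. The proof uses the spherical constraint and does not apply to Ising spins.

## Appendix A. The modified potential

The positive constants $K,c,\alpha$ may change from line to line. They are uniform when the parameters range over compact sets.

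Let $k(q)=q\xi''(q)/\xi'(q)-1$. It is strictly increasing, and $1\le k\le q\xi'''/\xi''$. For a solution of (1), put
$$\rho=m^2/q,\qquad g=1-\chi^2\xi''(q)=\rho-(1-\rho)k(q).$$

By (M), the derivative of $\beta_e^2\xi'(q)-q/(1-q)$ is successively negative, positive and negative, and $q_e$ lies in the interior of the last range. Hence $g>0$ at $q_e$, which implies $q_e>1/2$. Also, $(1-q)^2\xi''$ has negative derivative on $[q_e,1)$. We can therefore fix $q_-\in(1/2,q_e)$ and $r_+\in(1,2q_-)$ such that
$$(r-q)\xi'''(q)<2\xi''(q)\qquad\text{for }q_-\le q\le r\le r_+.\tag{A1}$$

**Proof of Lemma 1.** Put $\tilde g=\rho-(1-\rho)k(m)$. Differentiating (1) gives
$$\frac{d\log m}{d\log q}=\frac g{2\tilde g},\qquad \frac{d\log\beta}{d\log q}=\frac q{1-q}-\frac{k(m)g}{2\tilde g}.\tag{A2}$$
Solve the first equation from $m=q=q_e$. For $q>q_e$, as long as $g\ge0$, we have $m<q$ and $\tilde g>g$. The second expression is then positive by (A1). This proves the continuation.

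Along the branch $\rho\le q_e$, so $g$ vanishes before $q=1$ if $k(1)>q_e/(1-q_e)$. This holds near $T_d$, where $q_e/(1-q_e)-k(q_e)\to0$. ∎

Let $m$ lie in a small neighbourhood of $[q_e,m_g]$, and let $\bar q_m>q_-$ be the unique positive root of $(q-m^2)\xi''(q)=\xi'(q)$. Define
$$\chi_m(q)=\begin{cases}\sqrt{(q-m^2)/\xi'(q)},&m^2\le q\le\bar q_m,\\ \chi_*(q),&q\ge\bar q_m,\end{cases}\qquad A_m(q)=\beta_e\xi(m)+\frac12\int_{m^2}^q\Big(\frac1{\chi_m}+\chi_m\xi''\Big).$$
Then $\chi_m\le\chi_*$, and $A_{m_g}=A$ on $[q_g,1]$. For $q\le\bar q_m$ we have $A_m=\beta_e\xi(m)+\chi_m\xi'$. Also define
$$\Phi_{\beta,r}(q,E)=\beta E+\frac{\beta^2}2\theta(q,r)+\frac12\log(r-q),\qquad \mu_{\beta,r}(q)=\frac1{\beta(r-q)}+\beta\big(\xi'(r)-\xi'(q)\big).$$
The derivative of $\mu_{\beta,r}$ has the sign of $\chi_*(q)-\beta(r-q)$.

For $m^2<r\le r_+$, the ratio $\chi_m(q)/(r-q)$ increases strictly from $0$ to $\infty$. Let $q_*$ be the point where it equals $\beta$. The modified potential is
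$$F_m(\beta,r)=\Phi_{\beta,r}(q_*,A_m(q_*)).$$
The right side is stationary in $q_*$. Hence $F$ has the locally Lipschitz derivatives
$$\partial_rF=\tfrac\beta2\mu_{\beta,r}(q_*),\qquad \partial_\beta F=A_m(q_*)+\beta\theta(q_*,r),\qquad \partial_mF=\beta\Big(\beta_e\xi'(m)-\frac m{\chi_m(q_*\wedge\bar q_m)}\Big).$$
The derivative $\partial_m^2F$ is continuous, because $\chi_m$ has zero left derivative at $\bar q_m$.

On the branch (1), $\partial_mF=0$. Differentiating the first two equations of (1) at fixed $\beta$ gives
$$-\frac{d\log\chi}{d\log m}=\frac{2\rho}{2(1-\rho)+g(1-q)/q}.$$
This exceeds $k(m)$ because the second expression in (A2) is positive. Thus $\partial_m^2F<0$ on the branch, including at $\beta_g$. When $q_*\ge\bar q_m$, the function $\partial_mF/\beta$ does not depend on $\beta$ or $r$. We conclude:

**(A3)** The function $m\mapsto F_m(\beta,1)$ is uniformly concave on $|m-m(\beta)|\le c$, with its maximum at $m(\beta)$. If $q\ge q_g$ and $r=q+\chi_*(q)/\beta\le r_+$, the same holds for $F_m(\beta,r)$ around $m_g$.

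Put $F^*(\beta)=F_{m(\beta)}(\beta,1)$ and $e^*=dF^*/d\beta$. This agrees with (2).

## Appendix B. Langevin dynamics

Fix $\sigma$ with $|\sigma|^2=N$. Write $H_0(x)=G\cdot\phi(x)$ with $G$ a standard Gaussian vector. The planted Hamiltonian is
$$H(x)=H_0(x)+N\beta_e\xi(x\cdot\sigma/N).$$

Except with exponentially small probability, $G$ lies in the convex set where $\|\nabla^jH_0\|_{\rm op}\le KN^{1-j/2}$ on $|x|^2\le9N$ for $j\le3$ [14, Proposition 1.6]. We replace $G$ by its projection on this set, and multiply $H$ by a smooth cutoff that equals one for $|x|^2\le4N$ and zero beyond $9N$. The bounds then hold globally. None of the limits below is affected.

Limits in $N$ are taken along a fixed free ultrafilter, and differential relations are understood in integrated form.

A sequence of random vectors $x$ is **admissible** if $\mathbb E|x|^2=O(N)$ and $x$ is a Lipschitz function of $G$ and of auxiliary Gaussian vectors and Brownian motions (in the Cameron–Martin norm). The Lipschitz constant must be bounded in $N$, but no estimate after the limit will depend on it. Overlaps of admissible vectors concentrate. We write
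$$\langle x,y\rangle=\lim\frac{\mathbb E\,x\cdot y}N,\qquad e(x)=\lim\frac{\mathbb EH(x)}N,\qquad S(x|\mathcal G)=\lim\frac{h(x|\mathcal G)}N-\frac12\log(2\pi\mathrm e),$$
where $h$ is differential entropy. The norm $\|\cdot\|$ is that of $\langle\cdot,\cdot\rangle$, and $I$ denotes mutual information per spin.

A σ-field is *Gaussian* if it is generated by $G$ and some of the auxiliary variables. Conditioning on such a σ-field preserves admissibility.

### B.1 Integration by parts

Consider
$$dx_t=(\nabla H(x_t)-\mu_tx_t+f)\,dt+\sqrt{2T_t}\,dB_t.\tag{B1}$$
Here $\mu_t,T_t$ are deterministic and bounded. The vectors $x_0,f$ are admissible and measurable for a Gaussian σ-field $\mathcal F_0$ independent of $B$. Then $x_t$ is admissible.

Let $J(t,s)$ be the Jacobian of the flow, and let bars denote $\mathbb E[\,\cdot\,|\mathcal F_0]$. Set
$$R=\lim\mathbb E\operatorname{tr}J/N,\qquad C(t,s)=\langle x_t,x_s\rangle,\qquad Q(t,s)=\langle\bar x_t,\bar x_s\rangle.$$

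**Lemma 2.** *The response satisfies (3), and*
$$e(x_t)-e(\bar x_t)=\int_0^tR(t,a)\big[\xi'(C(t,a))-\xi'(Q(t,a))\big]\,da,\tag{B2}$$
$$\overline{\nabla H(x_t)}-\nabla H(\bar x_t)=\int_0^tR(t,a)\big[\xi''(C(t,a))-\xi''(Q(t,a))\big]\,\bar x_a\,da.\tag{B3}$$

*Proof.* Let $w$ be an admissible $\mathcal F_0$-measurable vector or an increment of $B$. Let $U$ be either $\overline{\phi(x_t)}-\phi(\bar x_t)$ or $\overline{\nabla\phi(x_t)w}-\nabla\phi(\bar x_t)\bar w$. It is a function of $G$ and of the inputs $y=(x_0,f,\bar w)$. We integrate $\mathbb E\,G\cdot U$ by parts.

We first show that the dependence through $y$ contributes $o(N)$. For any $y$ of norm $O(\sqrt N)$, the quantity $|U|^2/N$ is the mean of a polynomial in the overlaps of two conditionally independent copies. This polynomial vanishes when the overlaps are replaced by their conditional means, so $|U|=O(N^{1/4})$. Since $\|\partial_y^2U\|_{\rm op}=O(N^{-1/2})$, Taylor's formula gives $\|\partial_yU\|_{\rm op}=O(N^{-1/8})$. Finally, $\partial_Gy$ has bounded norm and rank at most $3N$.

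At fixed $y$, we have $\partial_{G_i}x_t=\int_0^tJ(t,a)\nabla\phi_i(x_a)\,da$. For a matrix $M$ of bounded norm, differentiating the covariance gives
$$\sum_i\nabla\phi_i(x)\cdot M\nabla\phi_i(x')=\xi'\Big(\frac{x\cdot x'}N\Big)\operatorname{tr}M+O(1),$$
$$\sum_i\nabla^2\phi_i(x)w\cdot M\nabla\phi_i(x')=\xi''\Big(\frac{x\cdot x'}N\Big)\frac{w\cdot x'}N\operatorname{tr}M+O(1).$$
The planted term cancels in the differences. This proves (B2), and it proves (B3) tested against every $\mathcal F_0$-measurable admissible $w$, which suffices. Taking for $w$ an increment of $B$ over $[s,s']$ gives (3), because $\langle x_t,w\rangle=\int_s^{s'}\sqrt{2T_a}R(t,a)\,da$. ∎

The **physical process** has $x_0=\sigma$, $f=0$ and $\mu_t=T_t+\mathbb E\,x_t\cdot\nabla H(x_t)/N$, so that $\mathbb E|x_t|^2=N$. Its inputs do not depend on $G$. The same integration by parts therefore applies without subtraction and with $w=x_s$.

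It gives (4), or equivalently, in kernel notation,
$$m_t=R(t,0)+\beta_e\int_0^tR(t,a)\xi'(m_a)\,da,\qquad C=m\otimes m+R\,\xi'(C)R^\top+\Gamma,\tag{B4}$$
where $\Gamma(t,s)=2\int T_aR(t,a)R(s,a)\,da$. By continuity in time, $R$, $m$ and $C$ stay nonnegative. For any time average $u$ of the process, with the kernels extended linearly, it also gives
$$e(u)=\beta_e\xi(\langle u,\sigma\rangle)+\int R(u,a)\,\xi'(C(u,a))\,da.\tag{B5}$$

### B.2 Dissipation

Let $\mathcal G\subset\mathcal F_0$ be a σ-field for which $G$ and $f$ are measurable. The conditional density $\rho_t$ of $x_t$ is transported by the velocity
$$v_t=\nabla H(x_t)-\mu_tx_t+f-T_t\nabla\log\rho_t(x_t).$$
The Fokker–Planck equation gives
$$\dot S+\beta_t\Big(\dot e-\frac{\mu_t}2\frac d{dt}\|x_t\|^2+\langle f,v_t\rangle\Big)=\beta_t\|v_t\|^2,\qquad \partial_sC(t,s)=T_sR(t,s)+\langle x_t,v_s\rangle.\tag{B6}$$
The second identity is that of [22].

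We use two standard consequences of the bounded Hessian [23]. With constant coefficients, $\|v_t\|\le\mathrm e^{Kt}\|v_0\|$. Also, Stam's inequality gives $\dot S\ge-K+T\mathrm e^{-2S}$, so $S\ge-K$ after one unit of time.

A **stationary sequence** with parameters $(\beta,r,\mu)$ consists of admissible $x^n$ with $\|x^n\|^2=r$, coefficients $\mu^n\to\mu$, and bounded admissible $\mathcal G$-measurable fields $f^n$, for which $\|v^n\|\to0$. Running (B1) from $x^n$ with these constant coefficients gives $\int_0^\ell\|v_t\|\,dt\to0$ for every $\ell$.

**Lemma 3.** *Let $\mathcal G$ be Gaussian. Let $\Pi$ be either $\mathbb E[\,\cdot\,|\mathcal G]$ or the $L^2$ projection on deterministic multiples of $\sigma$. For every admissible $x$ of finite entropy, there is a stationary sequence with the same $\Pi x$ and $\|x\|$, with $f^n$ in the range of $\Pi$, and with $\beta e+S$ no smaller.*

*Proof.* Run $dx=(1-\Pi)(\nabla H(x)-\mu_tx)\,dt+\sqrt{2T}\,dB$, where
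$$\mu_t\|(1-\Pi)x_0\|^2=T+\langle\nabla H(x_t),(1-\Pi)x_t\rangle\tag{B7}$$
is imposed at finite $N$. This preserves $\Pi x$, the norm and admissibility. The quantity $\beta e+S$ is bounded above and increases at rate $\beta\|v\|^2$. Choose times at which this rate tends to zero. ∎

### B.3 Prolonging the past

At constant temperature $T_e$, substitution in (3)–(4) gives the equilibrium solution
$$C(t,s)=\mathsf c(t-s),\qquad R(t,s)=-\beta_e\mathsf c'(t-s),\qquad \mu=\mu_{\beta_e,1}(0)=\mu_{\beta_e,1}(q_e),\qquad e=\beta_e\xi(1),$$
where $\mathsf c(0)=1$ and $\mathsf c'+T_e\mathsf c+\beta_e\,\xi'(\mathsf c)*\mathsf c'=0$.

We may start the physical process at time $-L$ and hold it at $T_e$ until time $0$, without changing the solution at nonnegative times. To see this, put $\Psi(t,a)=R(t,a)-\beta_e\partial_aC(t,a)$ for $a<0$. Differentiating (4) in its second argument gives
$$\partial_t\Psi(t,a)=-\mu_t\Psi(t,a)+\int_a^t\Sigma(t,b)\Psi(b,a)\,db+\int_{-L}^a\xi''(C(t,b))R(a,b)\Psi(t,b)\,db.$$
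Since $\Psi=0$ for $t\le0$, it vanishes for all $t$. The integrals over $[-L,0]$ in (4) are then exact derivatives, and they move the last term of (4) from time $-L$ to time $0$.

We use this version from now on, so that $m_t=\langle x_t,\sigma\rangle=C(t,-L)$.

## Appendix C. Local equilibrium

An interval is **$\epsilon$-quiet** for (B1), with parameters $(\beta,r,\mu)$, if $\int\|v\|\,dt\le\epsilon$ on it and $(\beta_t,\|x_t\|^2,\mu_t)$ stays within $\epsilon$ of $(\beta,r,\mu)$.

If $C\ge0$ on such an interval, then $R\ge0$, and (B6) gives $C(t,s)=r-T\chi(t,s)+O(\epsilon)$. Integrating (3) in $s$ then yields
$$\partial_t\chi(t,s)=P(\chi(t,s))+O(\epsilon)+\int_s^t\Sigma(t,a)\big[\chi(a,s)-\chi(t,s)\big]\,da,\tag{C1}$$
where $P(y)=y\,(\mu_{\beta,r}(r-Ty)-\mu)$ is a polynomial with $P(0)=1$.

**Lemma 4.** *Suppose that $C\ge0$ on an $\epsilon$-quiet interval, and that $P(y)\ge c_0(\kappa+|y-y_\circ|)^2$ on $[0,y_+]$, where $0<\kappa\le1$. For each $\vartheta>0$ there is $K$, independent of $\kappa$, such that if $\epsilon\le\kappa^2/K$, then*
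$$\chi(t,s)\ge y_+-\vartheta(\kappa+|y_+-y_\circ|)\qquad\text{whenever }t-s\ge K\kappa^{-K}.$$

*Proof.* For a small $\gamma>0$, set
$$y_0=0,\qquad\eta_j=\gamma(\kappa+|y_j-y_\circ|),\qquad y_{j+1}=y_j+\eta_j/2,\qquad h_j=4^j/(\gamma\kappa).$$
We prove inductively that $\chi\ge y_j$ at lags at least $h_j$, continuing while $y_j+\eta_j\le y_+$. There are $O(1+\log(1/\kappa))$ steps, which gives the lemma. In the induction step, $K$ does not depend on $\gamma$.

Write $\eta=\eta_j$, $h=h_j$ and $g(t,s)=(y_j+\eta-\chi(t,s))_+$. Since $\eta_{i+1}\ge\frac34\eta_i$, the previous steps give
$$g\le\eta\ \text{ at lags}\ge h,\qquad g(t,s)\le K\eta\sqrt{h/(t-s)}\ \text{ at shorter lags}.\tag{C2}$$
Let $\bar g(t)$ be the average of $g(t,s)$ over $s\in[s_0,s_0+h]$. We claim that for $t\ge s_0+3h$,
$$\bar g'(t)\le-\frac{c_0\eta^2}{4\gamma^2}\,\frac{\bar g(t)}\eta+K\eta^2+\int_{t-h}^t\Sigma(t,a)\big[\bar g(a)-\bar g(t)\big]\,da.$$

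To see this, apply (C1) to those $s$ with $g(t,s)>0$. They form a fraction at least $\bar g/\eta$ of the range. For them, all relevant $a\le t-h$ lie in a common set of $R(t,\cdot)$-mass at most $\eta$. By (C2), the average of $g(a,s)$ over $s\le a$ is at most $K\eta$. These $a$ thus contribute at most $K\eta^2$. The remaining $s$ have zero derivative almost everywhere, and contribute nonnegatively to the last integral.

Compare $\bar g$ on $[s_0+2h,s_0+4h]$ with the line that equals $\eta$ at $s_0+3h$ and $\eta/2$ at $s_0+4h$. On the first half, $\bar g$ lies below it. At a positive running maximum of the difference, the last integral is at most
$$\frac{K\eta}h\int_{t-h}^tR(t,a)(t-a)\,da\le\frac{K\eta}h\int_{t-h}^tg(t,a)\,da\le K\eta^2.$$
For small $\gamma$ we get $\bar g'<-\eta^2\le-\eta/h$ there. So the difference never becomes positive.

Hence $g(s_0+4h,s_0)\le\bar g(s_0+4h)\le\eta/2$. Monotonicity in $s$ extends this to longer lags. ∎

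Call $q\in(0,r)$ a **plateau** if $\mu=\mu_{\beta,r}(q)$ and $\mu_{\beta,r}(q')-\mu\ge c(q'-q)^2$ on $[q,r)$. By (A1), the inequality holds uniformly when
$$q\ge q_-,\qquad r\le r_+,\qquad\beta(r-q)\le\chi_*(q).\tag{C3}$$

**Lemma 5.** *Consider an $\ell^{-3}$-quiet interval of large length $\ell$, with plateau $q$, and put $\chi=\beta(r-q)$. On this interval,*
$$|C(t,s)-q|+|\chi(t,s)-\chi|\le K(t-s)^{-\alpha}.$$
*The time average $u$ of $x_t$, called the **centre**, satisfies the following up to $K\ell^{-\alpha}$:*
$$\|u\|^2=q,\qquad\nabla H(u)+f=\big(\chi^{-1}+\chi\xi''(q)\big)u,\qquad e(x_t)=e(u)+\beta\theta(q,r).$$

*Proof.* For $y\ge\chi$ we have $P(y)\le K(y-\chi)^2$. Applying (C1) at running maxima gives $\chi(t,s)\le\chi+K\ell^{-2}$ as long as $C\ge0$. This in turn keeps $C$ positive. Lemma 4, with $y_\circ=\chi$ and $y_+=\chi-\kappa$, gives the lower bound.

It follows that averages over subintervals whose lengths are fixed positive powers of $\ell$ all agree with $u$. Here and in the rest of the proof, errors are $K\ell^{-\alpha}$.

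Condition on the history up to one quarter of the interval. By (B6), the conditional dissipation after one more unit of time is at most $K$. The same bound therefore holds for $\int\|\dot{\bar x}_t\|^2dt$. On some later subinterval of length $\ell^{1/3}$, this integral is at most $K\ell^{-2/3}$.

On that subinterval $\bar x_t$ is nearly constant. Its value is $u$, because $u$ agrees with the average over the first quarter, which is measurable.

Choose $t$ in the second half of the subinterval, with $\|\dot{\bar x}_t\|$ small. All but $K\ell^{-\alpha}$ of the response in (B2)–(B3) lies in the subinterval, where $Q=q$ and $\bar x=u$. Then (B2) gives the energy, and (B3) gives
$$\nabla H(u)+f-\mu u+\big[\beta(\xi'(r)-\xi'(q))-\chi\xi''(q)\big]u=0.$$
Substitute $\mu=\mu_{\beta,r}(q)$. ∎

The next lemma says that a strictly stable centre is replica symmetric. The idea of resampling the randomness, and of controlling Hessian outliers by concentration, is from [14].

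**Lemma 6.** *Let $u,f$ be admissible, $\chi^2\xi''(q)\le1-\kappa$ and $\lambda=\chi^{-1}+\chi\xi''(q)$. Suppose that $\|u\|^2=q$ and $\nabla H(u)+f=\lambda u$ up to $\epsilon\le\kappa^K/K$. Then the following hold up to $K\kappa^{-K}\sqrt\epsilon$.*

*(a) If $f$ is measurable for a Gaussian σ-field $\mathcal G$, then $u=\mathbb E[u|\mathcal G]$.*

*(b) If $f=\nu\sigma$ with $\nu$ deterministic, and $m=\langle u,\sigma\rangle$, then*
$$q-m^2=\chi^2\xi'(q),\qquad m=\chi(\beta_e\xi'(m)+\nu),\qquad e(u)=\beta_e\xi(m)+\chi\xi'(q).$$

*Proof.* At each fixed point, the Hessian is a bounded-rank perturbation of a GOE matrix. Its spectral measure concentrates at speed $N^2$ [24], so a net argument makes the semicircle law uniform over the ball.

Let $M=\lambda-\nabla^2H(u)$, and let $\Pi_+$ project on its eigenvalues above $c\kappa^2$. Then $1-\Pi_+$ has rank $o(N)$, and $\operatorname{tr}(\Pi_+M^{-1})/N$ equals $\chi$ up to the stated error.

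Replace Gaussian variables $Z$ by $\sqrt{1-\varsigma^2}Z+\varsigma\tilde Z$, with $\tilde Z$ an independent copy. In (a), do this for the variables outside $\mathcal G$. In (b), do it for all of them. Let $u'$ be the resulting vector, and put $d=u'-u$.

The Hermite expansion gives $\|\mathbb E[d|Z]\|^2\le\frac12\|d\|^2$. By the Poincaré inequality, $d-\mathbb E[d|Z]$ has a negligible component in the range of $1-\Pi_+$. Hence $\|d\|\le\sqrt2\,\|\Pi_+d\|$.

Subtracting the equations for $u$ and $u'$ gives
$$Md=O(\epsilon+\|d\|^2)\ \text{ in (a)},\qquad Md=\varsigma\nabla\tilde H_0(u)+O(\epsilon+\varsigma^2+\|d\|^2)\ \text{ in (b)}.$$
In (a), continuity in $\varsigma$ yields $\|d\|\le K\epsilon/\kappa^2$ up to $\varsigma=1$, which proves the claim. In (b), it yields $\|d\|\le K\varsigma/\kappa^2$ at $\varsigma=\sqrt\epsilon$.

Let $W(G,x)$ be $H_0(x)$, $\sigma\cdot\nabla H_0(x)$ or $x\cdot\nabla H_0(x)$. By linearity in $G$,
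$$\varsigma\,\mathbb EW(G,u)=\mathbb E\big[W(\tilde G,u')-W(\tilde G,u)\big]=\mathbb E\,\nabla W(\tilde G,u)\cdot d+O(N\|d\|^2).$$
Since $\tilde G$ is independent of $(u,\Pi_+)$, we may replace $d$ by $\Pi_+d$ and insert the formula for $Md$. The three values of $\mathbb EW/N$ are then
$$\chi\xi'(q),\qquad\chi m\xi''(q),\qquad\chi\big(\xi'(q)+q\xi''(q)\big).$$
The first gives the energy. The other two give the remaining equations, on pairing $\nabla H(u)+\nu\sigma=\lambda u$ with $\sigma$ and with $u$. ∎

## Appendix D. The free energy

**Proposition 7.** *If $x$ is admissible, $\langle x,\sigma\rangle=m$ and $m^2<\|x\|^2=r\le r_+$, then $\beta e(x)+S(x|G)\le F_m(\beta,r)$.*

*Proof.* Let $\bar F(r)$ be the supremum of the left side at fixed $m$. Apply Lemma 3, with the projection on $\sigma$, to a near-maximizer.

We claim that the limiting multiplier satisfies $\mu\le\mu_{\beta,r}(q_*)$. On $(q_*,r)$ we have $\beta(r-q)<\chi_m(q)\le\chi_*(q)$. A larger $\mu$ would therefore have a strictly stable plateau $q>q_*$. Lemmas 5 and 6(b) would then give $\beta(r-q)=\chi_m(q)$, a contradiction.

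Now shrink $x-m\sigma$ so that $r$ decreases by $h$. By (B7), $\beta e+S$ decreases by $\beta\mu h/2+O(h^2)$. Hence
$$\bar F(r-h)\ge\bar F(r)-h\,\partial_rF-O(h^2),$$
locally uniformly. Thus $\bar F-F$ is nonincreasing in $r$.

As $r\downarrow m^2$, we have $F=\beta\beta_e\xi(m)+\frac12\log(r-m^2)+o(1)$. The Gaussian entropy bound gives the same upper bound for $\bar F$. ∎

**Lemma 8.** *A stationary sequence with a plateau $q$ satisfying (C3) has*
$$\liminf_nS(x^n|\mathcal G)\ge\tfrac12\log(r-q)-\tfrac{\beta^2}2\theta(q,r).$$

*Proof.* Observe $Y=\gamma x^n+\sqrt\gamma\,z$, with $z$ standard Gaussian. Given $(\mathcal G,Y)$, the velocity is unchanged if the coefficients are replaced by $\mu^n+T\gamma$ and $f^n+TY$. We thus have a stationary sequence with plateau $q_\gamma>q$, where $\beta\mu_{\beta,r}(q_\gamma)=\beta\mu+\gamma$.

Let $b=\mathbb E[x^n|\mathcal G,Y]$. Along the corresponding dynamics, $\langle x_t,b\rangle$ is asymptotically constant. Lemma 5 therefore gives $\|b\|^2\le\sqrt{q_\gamma}\,\|b\|+o(1)$. So the mean-square error satisfies $\mathrm{mmse}(\gamma)\ge r-q_\gamma-o(1)$.

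We use the I-MMSE identity [25]:
$$S=\frac12\int_0^\infty\Big(\mathrm{mmse}(\gamma)-\frac1{1+\gamma}\Big)d\gamma.$$
The Fisher information is bounded, so the van Trees inequality gives $\mathrm{mmse}\ge1/(\gamma+K)$, and Fatou's lemma applies. Substituting $d\gamma=\big((r-q_\gamma)^{-2}-\beta^2\xi''(q_\gamma)\big)dq_\gamma$ gives the claim. ∎

**Lemma 9.** *Let $u$ be admissible and measurable for a Gaussian σ-field $\mathcal F$. Suppose that $\|u\|^2=q\ge q_g$, $|\langle u,\sigma\rangle-m_g|\le c$ and $\|\nabla H(u)-2\sqrt{\xi''(q)}\,u\|\le\epsilon$. Let $y>0$ satisfy $r:=q+\chi_*(q)/y\le r_+$. Then one can construct an admissible $\hat u$ from $u$, $G$ and fresh noise such that*
$$\|\hat u-u\|\le K\epsilon^\alpha,\qquad I(\hat u;\mathcal F|G)\le y\,\big(A(q)-e(u)\big)+K\epsilon.$$

*Proof.* Apply Lemma 3 at inverse temperature $y$, with $\Pi=\mathbb E[\,\cdot\,|\mathcal F]$, starting from $u+\sqrt{r-q}\,z$. We first show that the limiting multiplier is $\mu_{y,r}(q)$. Along the dynamics with constant coefficients, the conditional mean stays asymptotically equal to $u$. In particular $C\ge2q-r-o(1)>0$.

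- If $\mu<\mu_{y,r}(q)$, Lemma 4 gives a time average of squared norm less than $q$. This is impossible, since its conditional mean is $u$.
- If $\mu>\mu_{y,r}(q)$, there is a strictly stable plateau $q'>q$. By Lemma 6(a), its centre equals its conditional mean $u$. This is also impossible.

So the plateau is $q$, and the centres converge to $u$. Lemma 5 gives $\|f^n\|\le\epsilon+o(1)$. Lemmas 5 and 8 give
$$y\,e(x^n)+S(x^n|\mathcal F)\ge\Phi_{y,r}(q,e(u))-o(1).$$
Proposition 7 and (A3) give $y\,e(x^n)+S(x^n|G)\le\Phi_{y,r}(q,A(q))$. Subtracting,
$$I(x^n;\mathcal F|G)\le y\big(A(q)-e(u)\big)+o(1).$$

Take $n$ large, run the dynamics with constant coefficients for time $1/\epsilon$, and let $\hat u$ be the centre. By Girsanov's theorem, the path has relative entropy at most $K\epsilon N$ with respect to the dynamics with $f=0$. That dynamics depends only on $(x^n,G)$. So the path adds at most $K\epsilon$ to the information.

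Finally, $\|\hat u-u\|^2=\|\hat u\|^2-q+o(1)\le K\epsilon^\alpha$ by Lemma 5. ∎

The next bound adapts Subag's many-replica argument [26].

**Lemma 10.** *Take the physical process on an interval as in Lemma 5, and let $\mathcal F$ be its history to the end of the interval. If $\hat u$ is admissible and $\|\hat u-u\|\le\epsilon$, then the time average of $\beta e(x_t)+S(x_t|G)$ is at most*
$$\Phi_{\beta,1}(q,e(u))+I(\hat u;\mathcal F|G)+K(\epsilon+1/\ell)^\alpha.$$

*Proof.* Let $\varepsilon$ be a small positive power of $\epsilon+1/\ell$. Round $\hat u$ to a point $b$ of an $\varepsilon\sqrt N$-net of cardinality at most $(K/\varepsilon)^N$. Let $x$ be the configuration at a uniformly random time. The average of $S(x_t|G)$ is at most $I(\hat u;\mathcal F|G)+S(x|b,G)$.

Take $n$ copies $x^i$ of $x$, independent given $(b,G)$. By Jensen's inequality, the mean square of $(x^1-b)\cdot(x^2-b)/N$ is at most the double time average of the mean square of $(x_t-b)\cdot(x_s-b)/N$. Thus, up to $K\varepsilon$, the vectors $x^i-b$ have squared norm $1-q$ and are orthogonal to each other and to $b$.

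Let
$$W=\sum_i\big[H_0(x^i)-H_0(b)-\nabla H_0(b)\cdot(x^i-b)\big],$$
and let $\mathcal V$ be its variance at fixed arguments. Write $\theta=\theta(q,1)$. At our random arguments,
$$\mathbb E\mathcal V/N\le n\theta+Kn^2\varepsilon,\qquad\mathbb EW/N\ge n\beta\theta-Kn\varepsilon.$$

For each fixed $b$, integrate $\exp(\beta W-\beta^2\mathcal V/2)$ against independent Gaussians $x^i$ of mean $b$ and variance $1-q$. The result has expectation one. A union bound over the net and the Gibbs variational principle give
$$n\Big[S(x|b,G)+\tfrac{\beta^2}2\theta-\tfrac12\log(1-q)\Big]\le\log(K/\varepsilon)+Kn^2\varepsilon.$$
Take $n\simeq\varepsilon^{-1/2}$ and use the energy formula of Lemma 5. ∎

For the physical process, define the deficit
$$\delta_t=F^*(\beta_t)-\beta_te_t-S(x_t|G).$$
In the equilibrium stage, the total dissipation after the first unit of time is finite. Lemmas 5 and 8 then show that $\mathsf c(t)\to q_e$ and, with Proposition 7, that the deficit tends to zero. Choose $L\ge\tau$ so large that $\delta_{-L/2}\le1/\tau$ and $m_{-L/2}$ is close to $q_e$.

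**Proposition 11.** *For all $t\ge-L/2$,*
$$\delta_t+\int_{-L/2}^t\|v_a\|^2da+|m_t-m(\beta_t)|+|e_t-e^*(\beta_t)|+|\mu_t-\mu_{\beta_t,1}(q_t)|\le K\tau^{-\alpha}.$$

*Proof.* We work until $m_t$ leaves a small fixed neighbourhood of $m(\beta_t)$. The estimate will show that this never happens.

Apply Proposition 7 to $x_t$, to $(1\pm h)x_t$, and at $\beta_t\pm h$. Together with (A3), this gives $\delta_t\ge0$ and
$$|m_t-m(\beta_t)|+|e_t-e^*(\beta_t)|+|\mu_t-\mu_{\beta_t,1}(q_t)|\le K\sqrt{\delta_t}.\tag{D1}$$
By (B6),
$$\dot\delta_t+\beta_t\|v_t\|^2=\dot\beta_t\,\big(e^*(\beta_t)-e_t\big).\tag{D2}$$
In particular the total dissipation is at most $K$.

Divide time into blocks of length $\ell=\tau^{1/20}$. Call a block *good* if its dissipation is at most $\tau^{-1/2}$. Good blocks are $\ell^{-3}$-quiet. The others contribute at most $K\ell\tau^{-1/2}$ to the integral of the right side of (D2).

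Let $\kappa=\tau^{-\alpha_1}$. Call an error *negligible* if it is $O(\ell^{-\alpha}\kappa^{-K})$. For small $\alpha_1$, such an error is below any prescribed power of $\kappa$.

*Stable blocks.* Suppose that a good block has a plateau $q\ge q_-$ with $\chi^2\xi''(q)\le1-\kappa^K$. Apply Lemmas 5 and 6(b) with $\nu=0$. They give $q=q_*$ and $\partial_mF=0$ up to negligible errors. By (A3), the values $m,q,e$ equal $m(\beta),q(\beta),e^*(\beta)$ up to negligible errors.

*Before $t_g$.* By analyticity of the RS branch, $1-\chi^2\xi''(q(\beta))\ge\kappa^K$ for $\beta\le\beta_g-\kappa$. By (D1), every good block in this range is stable as long as $\delta$ is below a suitable power of $\kappa$. Equation (D2) then keeps $\delta$ and the dissipation negligible. Crossing $[\beta_g-\kappa,\beta_g]$ adds at most $K\kappa$.

*After $t_g$.* Put $q=q(\beta)$. We claim that every good block has $|\mu-\mu_{\beta,1}(q)|\le\kappa^2$.

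A larger $\mu$ would give a stable plateau above $q+c\kappa$. This contradicts the description of stable blocks.

For a smaller $\mu$, apply Lemma 4 with $y_\circ=\beta(1-q)$ and $y_+=\beta(1-q_-)$. It gives $\chi(t,s)\ge\beta_g(1-q_e)>\chi_g$ for some times in the block. But the first equation of (B4) gives $\chi(t,s)\le m/(\beta_e\xi'(m))+o(1)$ there, and this is close to $\chi_g$. The claim follows.

Lemma 5 now applies with the marginal plateau $q$, on subintervals of length $c\kappa^{-2/3}$. Let $u$ be a centre and put $\Delta=A(q)-e(u)$. Choose $y=\beta/(1+c)$, with $c$ so small that $q+\chi_*(q)/y\le r_+$. Up to $K\kappa^\alpha$, Lemmas 5, 9 and 10 give respectively
$$e^*-e=\Delta,\qquad0\le I(\hat u;\mathcal F|G)\le y\Delta,\qquad\delta\ge\beta\Delta-I(\hat u;\mathcal F|G).$$
Since $y<\beta$, we obtain $|e^*-e|\le K\delta+K\kappa^\alpha$ on good blocks. Gronwall's lemma in the measure $|\dot\beta|\,dt$, followed by (D1), completes the proof. ∎

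## Appendix E. The two-time solution

Write $\approx$ for equality up to $K\tau^{-\alpha}$, and $\gtrsim$ for the corresponding inequality.

For negative $a$, we have $R(t,a)=\beta_e\partial_aC(t,a)$. This is nonnegative, integrable and independent of $L$. We may therefore increase $L$ so that $\int_{-L}^{-L/3}R(t,a)\,da\le1/\tau$ for all $t\ge0$ up to any prescribed horizon. No constant depends on the horizon. By (B4) and Proposition 11, the total mass of $R(t,\cdot)$ is bounded.

Let $\ell=\tau^{\alpha'}$ with $\alpha'$ small, and let $u_t$ be the average of $x$ over $[t-\ell,t]$. By Proposition 11, Lemma 5 applies on *every* interval of comparable length after time $-L/2$. For $t\ge-L/3$ it gives
$$\|u_t\|^2\approx q_t,\qquad\langle u_t,\sigma\rangle\approx m(\beta_t),\qquad e(u_t)\approx A_{m(\beta_t)}(q_t),\qquad u_t\approx u_{t'}\ \text{ if }|t-t'|\le2\ell.\tag{E1}$$

### E.1 Ultrametricity

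Define kernels by
$$C_{-1}=0,\qquad C_0=m\otimes m,\qquad C_{k+1}=m\otimes m+R\,\xi'(C_k)R^\top+\Gamma.$$
They increase to $C$ entrywise. By the Schur product theorem, they also increase in the positive semidefinite order. We may therefore view $C_k$ as the Gram kernel of increasing orthogonal projections $M_k$ in a Hilbert space carrying $C$.

The same construction applies to the two copies in part (iii). There, (B4) holds on two time axes, $R$ is block diagonal, and the off-diagonal block of $\Gamma$ contains only the shared noise.

**Lemma 12.** *There is $k_0$ such that $M_{k_0}u_t\approx u_t$ for $-L/3\le t\le t_g$. For centres $u,u',u''$ at times at least $t_g$, in either copy, we have $C_{k_0}(u,u')\approx q_g$. For $k\ge k_0$ they satisfy*
$$C_{k+1}(u,u)\approx C_k(u,u),\qquad C_k(u,u')\approx\min\big(C_k(u,u),C(u,u')\big).\tag{E2}$$
*Moreover,*
$$C(u,u'')\gtrsim\min\big(C(u,u'),C(u',u'')\big).\tag{E3}$$

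*Proof.* For $k\ge0$, let $Z_k(\cdot)$ be vectors, indexed by times and centres, with Gram kernel $\xi'(C_k)-\xi'(C_{k-1})$. Let $X_k(\cdot)=\int R(\cdot,a)Z_k(a)\,da$, adding for $k=0$ an orthogonal term with Gram kernel $\Gamma$. Then $X_k$ has Gram kernel $C_{k+1}-C_k$, and (B5) reads
$$e(u)-\beta_e\xi(\langle u,\sigma\rangle)=\sum_k\langle X_k(u),Z_k(u)\rangle.$$

*Near-equality.* Let $u$ be a centre after $t_g$. Put $p_k=C_k(u,u)$, $\hat\chi(p)=\chi_*(p\vee q_g)$ and $\chi_k=\hat\chi(p_k)$. Since $\hat\chi$ is nonincreasing,
$$\sum_k\frac{\|X_k(u)-\chi_kZ_k(u)\|^2}{2\chi_k}\le\frac12\int_{p_0}^{p_\infty}\frac1{\hat\chi}+\frac12\int_0^{p_\infty}\hat\chi\,\xi''+\beta_e\xi(\langle u,\sigma\rangle)-e(u)\approx0.\tag{E4}$$
The last step is (E1). For a second centre $u'$, put $c_k=C_k(u,u')$. The Cauchy–Schwarz inequality gives
$$\sum_k\Big|c_{k+1}-c_k-\chi_k\chi_k'\big(\xi'(c_k)-\xi'(c_{k-1})\big)\Big|\le\varepsilon,\tag{E5}$$
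where $\varepsilon$ is a negative power of $\tau$ that also bounds $|c_0-m_g^2|$.

*The first steps.* Sum (E5) with $u'=u$. Since $m_g^2+\chi_g^2\xi'(q_g)=q_g$,
$$p_{k+1}\le m_g^2+\int_0^{p_k}\hat\chi^2\xi''+K\varepsilon\le(p_k\vee q_g)+K\varepsilon.$$
Let $k_0=\lceil\varepsilon^{-1/2}\rceil$. For $k\le k_0$ we have $p_k,p_k'\le q_g+K\sqrt\varepsilon$. Hence
$$c_{k+1}\ge m_g^2+\chi_g^2\xi'(c_k)-K\sqrt\varepsilon\ge c_k+c(q_g-c_k)^2-K\sqrt\varepsilon.$$
Thus $c_{k_0-1}$ and $c_{k_0}$ are within $K\varepsilon^{1/4}$ of $q_g$.

For a centre before $t_g$, (E4) holds with $\hat\chi$ replaced by the constant $\beta_t(1-q_t)$. The same recursion then gives $p_{k_0}\approx q_t$.

*Branching.* The squared distance $d_k=p_k+p_k'-2c_k$ is nondecreasing in $k$. The function $\xi''$ is strictly increasing. Also, $\log\xi''(\mathrm e^x)$ is strictly convex, because the model is not pure. Hence, for $k\ge k_0$,
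$$\chi_k\chi_k'\,\xi''(c_k)\le\frac{\xi''(c_k)}{\sqrt{\xi''(p_k)\xi''(p_k')}}\le1-c\,d_k.$$
Insert this in (E5) and sum from $k_0$. We get $\sum_{k\ge k_0}d_k(c_k-c_{k-1})\le K\varepsilon^{1/4}$, and therefore
$$d_k\,(c_\infty-c_{k-1})\le K\varepsilon^{1/4}\qquad(k\ge k_0).$$

Let $k_*(u,u')\in[k_0,\infty]$ be the last index with $d_k\le\varepsilon^{1/8}$. Then $c_k\approx p_k\approx p_k'$ for $k\le k_*$, and $c_\infty\approx c_{k_*}$. This proves (E2).

At $k=\min(k_*(u,u'),k_*(u',u''))$, the three projections agree. So
$$C(u,u'')\ge C_k(u,u'')\approx p_k'\approx\min\big(C(u,u'),C(u',u'')\big).\qquad∎$$

Now divide $[s,t]$ into $2^n$ intervals of length at most one. By (E1), the centres at the ends of each interval agree. Merge the intervals in pairs, using (E3) $n$ times. For $t\le\exp(\tau^\alpha)$ with $\alpha$ small enough, the accumulated error is still a negative power of $\tau$. Together with (E3) for $u''=u$, this gives
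$$\min_{[s,t]}q_a\ \lesssim\ C(u_t,u_s)\ \lesssim\ \min(q_s,q_t)\qquad\big(t_g\le s\le t\le\exp(\tau^\alpha)\big).\tag{E6}$$

### E.2 From centres to configurations

**Lemma 13.** *Let $a\ge-L/3$. If $t\ge a+\ell$, then $C(t,a)\approx C(t,u_a)$. If $b\ge t_g$, then $C(a,u_b)\approx C(u_a,u_b)$.*

*Proof.* By (B6), $C(t,\cdot)$ is nondecreasing on $[a-\ell,a+\ell]$, up to an error $\approx0$. So $C(t,a)$ lies between $C(t,u_a)$ and $C(t,u_{a+\ell})$, and these agree. This proves the first claim. Averaging it in $t$ gives the second for $a\le b-2\ell$. For $|a-b|\le2\ell$, use Lemma 5.

For later $a$, apply Lemma 9 to $u_b$, with $\mathcal F$ the history up to time $b$. By (E1), it gives $\hat u\approx u_b$ with $I(\hat u;\mathcal F|G)\approx0$.

By (B6), conditioning on $\hat u$ raises the total dissipation after time $b$ by at most this information. Hence
$$\int_b^\infty\Big|\frac d{da}\langle x_a,\hat u\rangle\Big|^2da\approx0.$$
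So $\langle x_a,\hat u\rangle$ agrees with its average over a window whose length is a small power of $\tau$. By Lemma 5, that average is $\approx\langle u_a,\hat u\rangle$. ∎

### E.3 Proof of the theorem

**Part (i).** For $t-s\ge\ell$, combine (E6) with Lemma 13. For shorter lags, use Lemma 5.

**Part (iv).** The energy is given by Proposition 11. Since $\mathsf c$ converges to $q_e$, all centres of the equilibrium stage agree. Lemma 13 and the choice of $L$ then give
$$C(t,0)\approx C(t,-L/3)\approx m_t\approx m_g.$$

**Part (ii).** The correlation follows from (i). For the response, Lemma 5 covers $t-s\le\ell$, so assume $t-s\ge\ell$.

Take $b\in[t_g,t]$, and define $p_k,\chi_k$ from $u_b$. By (E2) and (E6), for $k\ge k_0$ the projection $M_ku_b$ agrees with an earlier centre of level $p_k$. Lemma 13 therefore gives $C_k(t,u_b)\approx p_k$. Using (E4) and summation by parts,
$$\int R(t,a)\,\xi'(C(a,u_b))\,da=\sum_k\langle X_k(t),Z_k(u_b)\rangle\approx\sum_k\frac{(C_{k+1}-C_k)(t,u_b)}{\chi_k}\approx\chi_g\xi'(q_g)+\int_{q_g}^{q_b}\chi_*\xi''.\tag{E7}$$

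For $a\ge t_g$, we have $C(a,u_b)\approx\min(q_a,q_b)$. For $-L/3\le a\le t_g$, the value $C(a,u_b)$ is independent of $b$ up to $\approx$. Indeed, $u_a\approx M_{k_0}u_a$, and all the $M_{k_0}u_b$ agree.

Let $\Lambda(p)=\int R(t,a)\,\mathbf 1\{q_a>p\}\,da$. Subtracting two instances of (E7) gives
$$\int_p^{p'}(\Lambda-\chi_*)\,\xi''\approx0\qquad(q_g\le p\le p'\le q_t).$$
We have $\Lambda(p)\le\chi(t,s)$ for $p\ge q_s$, and the reverse inequality for $p<q_s$. Integrating over short intervals on either side of $q_s$ gives $\chi(t,s)\approx\chi_*(q_s)$.

If $q_s\approx q_t$, the lower bound comes instead from Lemma 5. If $q_s\approx q_g$, the upper bound comes from (E7) with $b=t_g$.

**Part (iii).** Let $Q$ be the correlation between the copies, and let bars denote conditioning on the history up to $s$. The copies share $u_s$, so (E3) and (E6) give $Q(u_t,u_t)\gtrsim q_s$. For the reverse inequality, we show that the noise is amplified exponentially as long as the copies stay together.

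Let $\eta$ be a negative power of $\tau$, with exponent so small that the errors $\approx0$ are below a high power of $\eta$. Consider the levels $l_j=q_s+j\eta$ below $Q(u_t,u_t)-\eta$, and choose times $b_j$ with $q_{b_j}=l_j$ and $b_0=s$. By (E3), the two copies of $u_{b_j}$ agree. Hence $\bar u_{b_j}\approx u_{b_j}$.

Let $Q'\preceq Q$ be the Gram kernel of the projections of the $\bar x_a$ on the span of the $\bar u_{b_j}$. By Lemma 13, $\langle\bar x_a,\bar u_{b_j}\rangle\approx\min(q_a,l_j)$. The increments of the $\bar u_{b_j}$ are nearly orthogonal. Expanding in them gives
$$Q'(a,a')\ge l_j-\eta\qquad(b_j\le a,a'\le t).$$

On $[s,t]$, the kernel $D=C-Q$ equals $R[\xi'(C)-\xi'(Q)]R^\top$ plus the contribution of the unshared noise. The Schur product theorem and the Cauchy–Schwarz inequality give
$$D\succeq R\big(\xi''(Q')\circ D\big)R^\top+\frac c{t-s}\,\chi(\cdot,s)\otimes\chi(\cdot,s).$$
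Let $Y$ solve the corresponding linear equation. It has nonnegative entries, and $Y\preceq D$ by iteration.

Put $y_j=\min_{a,a'\in[b_j,t]}Y(a,a')$. This sequence is nondecreasing and at most one, and $y_1\ge c/(t-s)$. Part (ii) gives $\chi(a,b_i)\approx\chi_*(l_i)$ for $a\ge b_{j+1}$ and $i\le j$. Keep only the square $[b_j,t]^2$ and its complement in $[b_i,t]^2$ in the equation for $Y$. This yields
$$y_{j+1}\ge(1-K\eta)\,y_j+c\,(j-i)\,\eta\,y_i\qquad(i<j).$$

Summing this inequality shows that $y_j$ doubles every $K\eta^{-1/2}$ steps. The number of levels is therefore at most $K\eta^{-1/2}\log(2+t)$. It follows that
$$Q(u_t,u_t)-q_s\le K\sqrt\eta\,\log(2+t).$$
For $t\le\exp(\tau^\alpha)$ with $\alpha$ small enough, this is a negative power of $\tau$. ∎

## References

1. S. Franz, G. Parisi, *J. Physique I* **5** (1995) 1401.
2. A. Barrat, S. Franz, G. Parisi, *J. Phys. A* **30** (1997) 5593.
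3. L. Zdeborová, F. Krzakala, *Phys. Rev. B* **81** (2010) 224205.
4. B. Capone, T. Castellani, I. Giardina, F. Ricci-Tersenghi, *Phys. Rev. B* **74** (2006) 144301.
5. Y. Sun, A. Crisanti, F. Krzakala, L. Leuzzi, L. Zdeborová, Following states in temperature in the spherical $s+p$-spin glass model, arXiv:1204.3734.
6. G. Folena, S. Franz, F. Ricci-Tersenghi, *Phys. Rev. X* **10** (2020) 031045.
7. J. Lang, V. Citro, L. Leuzzi, F. Ricci-Tersenghi, arXiv:2608.20623.
8. A. Crisanti, H. Horner, H.-J. Sommers, *Z. Phys. B* **92** (1993) 257.
9. L. F. Cugliandolo, J. Kurchan, *Phys. Rev. Lett.* **71** (1993) 173.
10. G. Ben Arous, A. Dembo, A. Guionnet, *Probab. Theory Relat. Fields* **136** (2006) 619.
11. A. Dembo, E. Subag, arXiv:2503.23342.
12. A. Dembo, A. Guionnet, C. Mazza, arXiv:math/0609546.
13. M. Sellke, arXiv:2305.07956.
14. B. Huang, M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.
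15. T. M. Nieuwenhuizen, *Phys. Rev. Lett.* **74** (1995) 4289.
16. E. Subag, *Commun. Pure Appl. Math.* **74** (2021) 1021.
17. A. El Alaoui, A. Montanari, M. Sellke, *Ann. Probab.* **49** (2021) 2922.
18. B. Huang, M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, arXiv:2110.07847.
19. L. F. Cugliandolo, J. Kurchan, *J. Phys. A* **27** (1994) 5749.
20. L. B. Ioffe, *Phys. Rev. B* **38** (1988) 5181.
21. F. Lefloch, J. Hammann, M. Ocio, E. Vincent, *Europhys. Lett.* **18** (1992) 647.
22. L. F. Cugliandolo, D. S. Dean, J. Kurchan, *Phys. Rev. Lett.* **79** (1997) 2168.
23. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
24. A. Guionnet, O. Zeitouni, *Electron. Commun. Probab.* **5** (2000) 119.
25. D. Guo, S. Shamai, S. Verdú, *IEEE Trans. Inf. Theory* **51** (2005) 1261.
26. E. Subag, Free energy landscapes in spherical spin glasses, arXiv:1804.10576.
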